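# Tight Hardness of Fair Submodular Maximization over a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a monotone submodular function be maximized subject to a matroid and to exact fairness quotas? Recent work gives a polynomial-time $O(\log n)$-approximation and a conditional lower bound of $\Omega(\log n/\log\log n)$. The latter factor is attainable in quasi-polynomial time. We prove that the answer for polynomial time is $\Theta(\log n)$. Our lower bound is unconditional in the value oracle model. It holds for bipartite perfect matchings, and it survives a total quota violation of $n^{1-\epsilon}$. The construction also yields a tight $\Omega(\log^2 n)$ hardness for Group Steiner Tree on trees, provided that satisfiability of Boolean formulas takes time exponential in the number of variables.

## 1 Introduction

A common way to make a selection fair is to give every demographic group a lower and an upper quota. In *fair matroid submodular maximization* (FMSM), we maximize a submodular function over the independent sets of a matroid that meet such quotas. All objectives in this paper are monotone, and approximation factors are written as numbers at least one.

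El Halabi, Tarnawski, Norouzi-Fard and Vuong (2024) showed that the multilinear relaxation of FMSM has integrality gap $\Omega(\sqrt n)$. They asked whether a constant factor is nevertheless possible, even just for bipartite perfect matchings. They linked this to a question of Vondrák: does tractability for linear objectives always give a constant factor for monotone submodular ones?

Chekuri, Rohwedder, Singer, Vondrák and Zenklusen (2026) showed that FMSM is equivalent, up to constant factors, to submodular orienteering. They deduced a hardness of $\Omega(\log n/\log\log n)$, assuming the projection games conjecture and $\mathsf{NP}\not\subseteq\bigcap_{\epsilon>0}\mathsf{ZPTIME}(2^{n^\epsilon})$. Belgi and Nutov (2026) then gave a polynomial-time $O(\log n)$-approximation for orienteering, and hence for FMSM.

The remaining gap is inherited from Group Steiner Tree. On trees, the best polynomial-time factor in terms of $n$ is still the $O(\log^2n)$ of Garg, Konjevod and Ravi (2000). Quasi-polynomial time saves a factor of $\log\log n$ for both problems (Chekuri and Pál, 2005; Chekuri, Even and Kortsarz, 2006). The known lower bounds apply to quasi-polynomial time too, so they cannot tell whether this saving is possible in polynomial time.

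### 1.1 Our contributions

We show that it is not. Table 1 lists the resulting bounds.

**Table 1.** Approximation factors in polynomial time.

| Problem | Algorithm | Previous hardness (conditional) | Our hardness |
|---|---|---|---|
| FMSM, value oracle | $O(\log n)$ | $\Omega(\log n/\log\log n)$ | $\Omega(\log n)$, unconditional (Thm. 3.5) |
| FMSM, explicit coverage function | $O(\log n)$ | $\Omega(\log n/\log\log n)$ | $\Omega(\log n)$, under Hyp. 4.1 (Thm. 4.2) |
| Group Steiner Tree | $O(\log^2n)$ | $\Omega(\log^2n/\log\log n)$ | $\Omega(\log^2n)$, under Hyp. 4.1 (Thm. 4.3) |

Our main theorem states that an algorithm making $n^a$ value queries loses a factor of $\Omega(\log n/\log a)$. The feasible sets of the hard instances are perfect matchings, or equivalently source–sink paths in an acyclic digraph. Thus the algorithm of Belgi and Nutov is optimal up to a constant for FMSM, for common bases of two matroids, and for directed submodular orienteering. The theorem also answers Vondrák's question negatively without any complexity assumption, and it separates polynomial from quasi-polynomial query complexity for these problems.

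We then replace the oracle by a satisfiability test. This gives the results for explicit objectives and for Group Steiner Tree.

The earlier hardness proofs stack rounds that are each hard in isolation. Such rounds have polylogarithmic branching, so only $\log n/\log\log n$ of them fit in an instance of size $n$. We need $\Omega(\log n)$ rounds, and most of them must therefore have constant size. We spread one long secret over these rounds, a constant number of bits in each. A hierarchy of comparisons then forces a good solution to repeat those bits in ever larger and rarer rounds. At the top of the hierarchy, a single round can check the whole secret.

### 1.2 Additional related work

Mahabadi, Sarkar and Tarnawski (2026) and Chekuri et al. (2026) obtain constant factors when a small constant fraction of the required items may be missing. Theorem 3.5 shows that this fraction cannot be made polynomially small.

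For Group Steiner Tree, Halperin and Krauthgamer (2003) proved hardness $\log^{2-\epsilon}n$. Grandoni, Laekhanukit and Li (2019) sharpened it to $\Omega(\log^2n/\log\log n)$ under stronger assumptions. Hajiaghayi and Yun (2026) extended the $O(\log^2n)$ algorithmic bound to general graphs, so our lower bound is tight there as well.

Several ingredients come from earlier work. The use of a critical branching process is due to Halperin and Krauthgamer. Our agreement move is a direct product test (Dinur and Reingold, 2006), written as a partition system in the manner of Lund and Yannakakis (1994). Lemma 3.2 adapts the matroids of Balcan and Harvey (2011). Lemma 2.2 is an interactive proof of proximity (Rothblum, Vadhan and Wigderson, 2013), built from the protocol of Goldwasser, Kalai and Rothblum (2015) and the code test of Ames et al. (2017). The main new ingredient is the hierarchy of comparisons and its analysis (Lemma 3.1).

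## 2 Preliminaries

**FMSM.** We are given $n$ items partitioned into colors $V_1,\dots,V_C$, a matroid, quotas $\ell_c\le u_c$, and a monotone submodular function $f$. A set is *feasible* if it is independent and $\ell_c\le|S\cap V_c|\le u_c$ for every $c$. We write OPT for the largest value of a feasible set. The *total violation* of $S$ is the sum over $c$ of the distance from $|S\cap V_c|$ to $[\ell_c,u_c]$.

**Diminishing returns.** We call a function $\Phi$ of a nonnegative vector *DR* if it is nondecreasing and, for each $d\ge0$, the increment $\Phi(y+d)-\Phi(y)$ is nonincreasing in $y$. DR functions are closed under nonnegative combinations and composition. On $0/1$ vectors they are monotone submodular. A nondecreasing concave function satisfying $\Phi(y\vee y')+\Phi(y\wedge y')\le\Phi(y)+\Phi(y')$ is DR.

**Games.** In each round of a *game*, a question is drawn uniformly from a finite set, and an answer is chosen from another finite set. Both sets depend only on the round. The transcripts of the first $t$ rounds are the nodes of depth $t$ in a tree. The *size* of the game is its number of nodes.

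For a descendant $v$ of $u$, let $P(v\mid u)$ be the probability of the questions leading from $u$ to $v$, and let $P(v)=P(v\mid\text{root})$. A *strategy* is a subtree containing the root and, at each of its nodes before the last depth, exactly one child per question. The weights $P(v)$ of a strategy sum to one at each depth.

**Lemma 2.1.** *For a game of size $m$, there is an FMSM constraint with $O(m)$ items, including the leaves, whose feasible sets restrict exactly to the leaf sets of strategies. These feasible sets are the perfect matchings of a bipartite graph.*

*Proof.* Represent a leaf by a path of two arcs, and identify it with the first arc. Represent an internal node by the series composition, over questions, of the parallel composition of the corresponding children. Source–sink paths of this acyclic digraph correspond to strategies.

Create $w^+$ for each vertex $w$ other than the sink, and $w^-$ for each vertex other than the source. Add an edge $v^+w^-$ for each arc $vw$, and an edge $w^+w^-$ for each inner vertex. Since there are no cycles, perfect matchings correspond to source–sink paths. As in El Halabi et al. (2024), a partition matroid allows one edge at each $w^+$, and the edges at $w^-$ form a color with both quotas equal to one. ∎

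**Readings.** Throughout, $N$ is a sufficiently large power of $2^{12}$, $M=64N$, and $\delta=10^{-6}$. A *reading* is a list of coordinates of the questions. Each coordinate holds an independent uniform position from its *range*, an interval of $[M]$. The transcript *displays* one bit for each coordinate. The *error* of the reading relative to a word $\theta\in\{0,1\}^M$ is the fraction of coordinates whose displayed bit differs from the bit of $\theta$ at that position. All distances between words are relative.

**Lemma 2.2.** *There is a code $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^M$ of distance at least $1/16$ with the following property. Given a Boolean formula $\varphi$ with $N$ variables and size $\mathrm{poly}(N)$, we can build in time $2^{O(N^{3/4})}$ a game with $\mathrm{polylog}(N)$ rounds, called the test. Its leaves are marked accepting or rejecting. Its last two questions together form a reading with $N^{1/12}$ coordinates of range $[M]$. Moreover:*

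*(a) If $\varphi(x)=1$, some strategy has only accepting leaves, all with error zero relative to $\mathrm{Enc}(x)$.*

*(b) If $\theta$ has distance more than $\delta$ from every $\mathrm{Enc}(x)$ with $\varphi(x)=1$, then every strategy reaches an accepting leaf of error at most $\delta/32$ relative to $\theta$ with probability $\exp(-\Omega(N^{1/12}))$.*

The proof is in Appendix A.1. The oracle lower bound needs only the case $\varphi\equiv1$.

## 3 Value oracle case

We first build a game, called a phase, in which cheating loses a constant fraction of the value. We then stack phases to obtain a logarithmic gap.

### 3.1 Committing to a word

Let $s=4^L$ with $N^{5/6}\le s\le N$. Cut $[M]$ into $s$ equal intervals of level $0$. Recursively merge groups of four consecutive intervals of level $i$ into one parent interval of level $i+1$.

The *phase of length $s$* has one round for each interval, in post-order, followed by the test for $\varphi$. The round of a level-$i$ interval is a reading with $r_i=2^ir_0$ coordinates, and its answer is the list of displayed bits. Here $r_0$ is a large constant power of two. At level $0$, every coordinate ranges over the interval. At higher levels, a quarter of the coordinates range over each of its four children.

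We call the level-$L$ round the *top round*. A phase has at most $2s$ rounds, and the logarithm of its size is at most
$$\sum_{i=0}^L\frac s{4^i}\,r_i\log\frac{2\cdot4^iM}{s}+O(N^{3/4})=O\Big(s\log\frac{2N}s\Big).\tag{1}$$
If $\varphi(x)=1$, the *honest strategy* for $x$ displays $\mathrm{Enc}(x)$ in every reading and plays the test as in Lemma 2.2(a).

**The particle process.** Start with one particle at the root. A particle at an internal node $u$ is replaced, independently of all others, by a random multiset $Z_u$ of descendants. It uses one of three moves, depending on the round that begins at $u$.

*Agreement.* This move has probability $1/4$ in rounds of level $0$. Draw a uniform position $j$ of the interval. Independently for $\beta=0$ and $\beta=1$, draw a uniform coordinate and a uniform question with $j$ in that coordinate. Put a particle on every child with this question that displays $\beta$ there.

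*Comparison.* This move has probability $p_i=\frac1{128}\max\{2^{-i},4^{i-L}\}$ in rounds of level $i$. Let $I$ be the interval of the round. The *first list* consists of all coordinates of this round. The *second list* consists of the coordinates with range $I$ in the parent's round, or in the test if $i=L$. Put $\rho_i=r_i/4$ for $i<L$, and $\rho_L=N^{1/12}$. Fix a partition of each list into $\rho_i$ equal groups such that the ranges in each group cover $I$ evenly. Then do the following.

1. Draw uniform questions $\omega$ for all rounds from the current one through the end of the second list.
2. For each $h\in[\rho_i]$, draw a uniform position $j_h\in I$ and a uniform bit $\beta_h$. In group $h$ of each list, select a uniform coordinate among those whose range contains $j_h$.
3. For each $U\subseteq[\rho_i]$, form $\omega^U$ from $\omega$ by writing $j_h$ into the selected coordinate of the first list if $h\notin U$, and of the second list if $h\in U$.
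4. For each $U$, put a particle on every descendant with questions $\omega^U$ that displays, at the written coordinates, $\beta_h$ for $h\notin U$ and $1-\beta_h$ for $h\in U$.

*Step.* This move takes the remaining probability, which is at least $1/2$. Draw a uniform question and put a particle on every child with that question.

The moves have two properties.

- **(P1)** Given the kind of move, each descendant $v$ at the depth where it ends receives $P(v\mid u)$ particles in expectation.
- **(P2)** If $u$ lies in an honest strategy, exactly one particle of $Z_u$ lies in that strategy.

Both are immediate for steps and agreements. For a comparison, fix $U$. The written coordinates are uniform in their groups, and $\omega^U$ is uniform and independent of which coordinates were written. So $v$ receives a particle through $U$ with probability $2^{-\rho_i}P(v\mid u)$, which gives (P1). A strategy displaying $\theta$ receives a particle exactly for $U=\{h:\theta_{j_h}\ne\beta_h\}$, which gives (P2).

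Now give each leaf $v$ a value $y_v\in[0,1]$. *Values at rejecting leaves are always replaced by zero.* Let $Z$ be the final multiset of particles, and define
$$\Psi(y)=1-\mathbb E\prod_{v\in Z}(1-y_v).$$
This function is DR, as its first derivatives are nonnegative and its second derivatives are nonpositive. We also put
$$z_u=\sum_{\text{leaves }v\text{ below }u}P(v\mid u)\,y_v,\qquad Y=z_{\rm root},\qquad \mu=\sum_{u\text{ internal},\ z_u>0}P(u).$$
By (P1), $\Psi(y)\le Y$. The next lemma describes the cases of near equality.

Let $\Omega$ be the set of question–answer pairs of the top round. We identify it with the children of any node at which that round begins. Let $A_x\subseteq\Omega$ consist of the pairs with error at most $3\delta$ relative to $\mathrm{Enc}(x)$.

**Lemma 3.1.** *There are absolute constants $\eta\in(0,1/10)$ and $r_0$ for which the following holds. Suppose that $Y>0$, $\Psi(y)\ge(1-2\eta)Y$ and $\mu\le\eta^2s^2Y$. Then we can attach satisfying assignments $x_u$ of $\varphi$ to some of the nodes $u$ at which the top round begins, so that*
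$$\sum_u\ \sum_{\text{children }v\in A_{x_u}\text{ of }u}P(v)z_v\ \ge\ Y/2.$$

*Proof sketch.* Decode a word along each path by weighted majority in the level-$0$ rounds. Disagreement with this word makes agreement moves create redundant particles. If the error grows between a reading and its parent, the comparison concentrates the affected value on a very unlikely event. At level $i$ this loses a fraction of about $\min\{1,8^i/s\}$ of that value. Such losses are large enough to make up for the rarity of high-level comparisons. Hence the error stays small up to the test, and Lemma 2.2 applies. The full proof is in Appendix A.2. ∎

### 3.2 Hiding a codeword

Next we penalize all codewords except one, in a way that queries are unlikely to detect. Give each pair in $\Omega$ the weight $P$ of its question, and write $w(A)=\sum_{v\in A}w_v$.

**Lemma 3.2.** *There are DR functions $R_\bot$ and $R_x$, for $x\in\{0,1\}^N$, from $\mathbb R_+^\Omega$ to $[0,1]$. Each is at most $w(\Omega)$ at $w$, and:*

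*(a) $R_\bot(w)\le s^{-2}+w(\Omega\setminus A_x)$ for all $w$ and $x$.*

*(b) $R_x(w)=1$ if $w$ equals $P$ on the pairs with error zero relative to $\mathrm{Enc}(x)$.*

*(c) For every $w$, at most $2^{r_L}$ strings $x$ have $R_x(w)\ne R_\bot(w)$.*

*Proof sketch.* The sets $A_x$ are nearly disjoint. We can therefore cap the value of any subfamily of them at $s^{-2}$, after correcting for overlaps. The function $R_\bot$ caps them all, while $R_x$ spares $A_x$. Only a few caps are active at any given $w$. See Appendix A.3. ∎

Take $\varphi\equiv1$. For a node $u$ at which the top round begins, put $w^u_v=P(v\mid u)z_v$ for $v\in\Omega$. For $\sigma\in\{0,1\}^N\cup\{\bot\}$, define
$$\Phi_\sigma(y)=\tfrac12\Psi(y)+\tfrac12\min\Big\{1,\ \sum_uP(u)R_\sigma(w^u)\Big\}.$$
This is a DR function with values in $[0,1]$. Each of its two terms is at most $Y/2$.

**Lemma 3.3.** *Let $\Phi=\Phi_\bot$, or let $\Phi=\Psi$ for an unsatisfiable $\varphi$. Then, for every $y$,*
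$$\Phi(y)\le(1-\eta)Y+\frac{\mu}{\eta^2s^2}.$$

*Proof.* Suppose not. Since $\Phi(y)\le Y$, we have $Y>0$ and $\mu\le\eta^3s^2Y$. Also $\Psi(y)\ge(1-2\eta)Y$, so Lemma 3.1 applies. If $\varphi$ is unsatisfiable, this is already a contradiction.

For $\Phi_\bot$, apply Lemma 3.2(a) where $x_u$ is defined, and $R_\bot(w)\le w(\Omega)$ elsewhere. We get
$$\sum_uP(u)R_\bot(w^u)\le\mu/s^2+Y/2\le(1/2+\eta)Y.$$
Thus $\Phi_\bot(y)\le(3/4+\eta/2)Y<(1-\eta)Y$, again a contradiction. ∎

### 3.3 Amplifying the gap

Fix a constant $q\ge2$ and put $T=N/q$. Play $J=\lceil\eta^{-1}\ln N\rceil$ phases in succession. The length $s_j$ of phase $j$ is the largest power of four not exceeding
$$\max\{T(1-\eta/2)^{j-1},\,N^{5/6}\}.$$
For a set $S$ of leaves of this game, assign value one to the leaves in $S$ and zero to the others. Evaluate the phases from the bottom up, and take the value at the root. We call the result $f_\sigma(S)$ if every phase uses $\Phi_\sigma$, and $f_\varphi(S)$ if every phase uses $\Psi$ for the formula $\varphi$.

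**Lemma 3.4.** *For large $N$, the game has size $2^{O(T\log q)}$. The functions above are monotone submodular with values in $[0,1]$, and:*

*(a) The leaves of the honest strategy for $x$ have value one under $f_x$, and under $f_\varphi$ if $\varphi(x)=1$.*

*(b) There are weights $\kappa_t\ge0$ with sum $\kappa=O(1/T)$ such that, if $f=f_\bot$ or $f=f_\varphi$ with $\varphi$ unsatisfiable, then*
$$f(S)\le\sum_{u\text{ on a path from the root to }S}\kappa_{\mathrm{depth}(u)}P(u).$$
*In particular, every strategy has value at most $\kappa$. The implied constants are absolute.*

*Proof.* Summing (1) over the phases bounds the logarithm of the size by
$$\sum_{j\ge1}O\big(T(1-\eta/2)^j(j+\log q)\big)+O(N^{5/6}\log^2N)=O(T\log q).$$
Submodularity follows by composing DR functions. Part (a) follows from (P2) and Lemma 3.2(b).

For (b), let $Y_j$ be the $P$-weighted sum of the values at the nodes where phase $j$ begins, and let $Y_{J+1}=\sum_{v\in S}P(v)$. Let $\mu_j$ be the total weight of the internal nodes of phase $j$ that lie above $S$. A node with no descendant in $S$ has value zero. Lemma 3.3 therefore gives
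$$Y_j\le(1-\eta)Y_{j+1}+\mu_j/(\eta s_j)^2.$$
So we may take $\kappa_t=(1-\eta)^{j-1}/(\eta s_j)^2$ at the internal depths of phase $j$, and $\kappa_t=(1-\eta)^J$ at the last depth. As $s_j\ge T(1-\eta/2)^{j-1}/4$,
$$\kappa\le\frac1N+\sum_j\frac{2(1-\eta)^{j-1}}{\eta^2s_j}=O(1/T).\qquad∎$$

### 3.4 Query lower bound

**Theorem 3.5.** *There is an absolute constant $K$ such that the following holds for all constants $a\ge2$ and $\epsilon\in(0,1]$, and all large $n$. Consider a randomized algorithm for FMSM that makes at most $n^a$ value queries and returns an independent set $S$ of total violation at most $n^{1-\epsilon}$. On some instance with $n$ items,*
$$\mathbb E[f(S)]\le\frac{K\log(a/\epsilon)}{\epsilon\log n}\cdot\mathrm{OPT}.$$
*The feasible sets of this instance are the perfect matchings of a bipartite graph.*

*Proof.* Let $q=\lceil K'(a/\epsilon)^2\rceil$ for a large absolute constant $K'$. Lemmas 2.1 and 3.4 give a constraint with at most $2^{O(T\log q)}$ items. Take the largest admissible $N$ for which this bound is at most $n^{\epsilon/2}$. Then
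$$T=\Theta(\epsilon\log n/\log q)\qquad\text{and}\qquad N=qT\ge(a+4)\log_2n.$$

Take $\lfloor n^{1-\epsilon/2}\rfloor$ disjoint copies, and add isolated edges to reach $n$ items. Let $\bar f_\sigma$ be the average of $f_\sigma$ over the copies, ignoring items that are not leaves. Every $\bar f_x$ has $\mathrm{OPT}=1$. An allowed output is a perfect matching in all but $n^{1-\epsilon}$ copies. Its $\bar f_\bot$-value is therefore at most $\kappa+2n^{-\epsilon/2}=O(1/T)$.

Computing $\bar f_\bot(S)$ uses at most $n$ evaluations of the functions $R_\bot$. By Lemma 3.2(c), each differs from $R_x$ for at most $2^{r_L}\le n$ strings $x$. Induction from the bottom phase shows that $\bar f_x(S)=\bar f_\bot(S)$ for all but $n^2$ strings $x$.

Fix the algorithm's random bits and run it on $\bar f_\bot$, counting its output as one more query. For uniform $x$, some answer differs under $\bar f_x$ with probability at most $(n^a+1)n^2/2^N\le1/n$. Otherwise the run on $\bar f_x$ is identical and returns value $O(1/T)$. By averaging, some $x$ gives expected value $O(1/T)+1/n$. ∎

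Taking $\epsilon=1$ covers exactly fair algorithms. The matching $O(\log n)$ upper bound follows from Belgi and Nutov (2026, Corollary 12) and the reduction in Chekuri et al. (2026, Section 4.6). Hence **the best polynomial-time approximation factor for monotone FMSM is $\Theta(\log n)$.**

Using a single copy of the digraph in Lemma 2.1, the same proof gives the lower bound for submodular orienteering, even without a length budget.

## 4 Explicit case

Explicit inputs require a complexity assumption. We cannot expect NP-hardness, since quasi-polynomial algorithms beat the bounds we prove.

**Hypothesis 4.1.** *There are constants $d,\epsilon_0>0$ such that no randomized algorithm decides satisfiability of Boolean formulas with $N$ variables and size $N^d$ in time $O(2^{\epsilon_0N})$.*

The formulas here are arbitrary. We do not assume exponential hardness of 3-SAT, for which Hajiaghayi and Yun (2026) report recent subexponential algorithms. Hypothesis 4.1 follows if any one of the following problems needs randomized time $2^{\Omega(N)}$: binary syndrome decoding of length $N$, Subset Sum with $N$ numbers of polynomial bit length, or quadratic systems over $\mathbb F_2$ in $N$ unknowns.

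Run the particle process through all phases, deleting particles at rejecting leaves, and let $Z$ be the set of final leaves reached. Since particles evolve independently,
$$f_\varphi(S)=\Pr[Z\cap S\ne\emptyset].$$
A move with $m$ possible destinations creates at most $m^2$ particles. Hence $Z$ can be sampled in time polynomial in the size of the game. We pad the number of variables to a power of $2^{12}$, which changes it by a constant factor.

**Theorem 4.2.** *Under Hypothesis 4.1, FMSM has no randomized polynomial-time $o(\log n)$-approximation, even for explicit coverage functions over bipartite perfect matchings.*

*Proof.* Let $m$ be the size of the game. Draw $\lceil T^2m\rceil$ independent samples of $Z$, and let the objective be the fraction of samples that a solution meets. If $\varphi$ is satisfiable, the optimum is one. Otherwise, Hoeffding's inequality and a union bound over at most $2^m$ strategies bound it by $\kappa+1/T=O(1/T)$ with high probability.

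The instance has size $2^{O(T\log q)}$. For every fixed $q$ and large $N$, an $o(\log n)$-approximation thus distinguishes the two cases. It takes time $2^{O(N\log q/q)}$, with an implied constant independent of $q$. A large $q$ contradicts the hypothesis. ∎

In *Group Steiner Tree*, we seek a cheapest rooted tree that meets each of several given vertex sets. Let $n$ count both vertices and groups.

We use the reduction of Lund and Yannakakis (1994), combined with parallel repetition (Raz, 1998), in the following form. Given a formula of size $m$ and $T\ge2$, it builds in time $m^{O(\log T)}2^{O(T)}$ a set cover instance and a number $k$. If the formula is satisfiable, there is a cover with $k$ sets. Otherwise every cover has more than $Tk$ sets.

**Theorem 4.3.** *Under Hypothesis 4.1, Group Steiner Tree has no randomized polynomial-time $o(\log^2n)$-approximation, even on trees.*

*Proof.* Build the set cover instance for $\varphi$, with universe $X$. For each set $A$, attach a copy of the game tree to a common root. The edge above a node $u$ costs $\kappa_{\mathrm{depth}(u)}P(u)$. Let $n_0$ be the number of vertices. For each $e\in X$, create $8|X|n_0$ independent groups. Each is the union, over $A\ni e$, of an independent sample of $Z$ in the copy for $A$.

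If $\varphi$ is satisfiable, honest strategies in the $k$ copies of a cover meet every group. Their cost is $k\kappa=O(k/T)$. In particular, an empty group certifies unsatisfiability.

Suppose that $\varphi$ is unsatisfiable. For a rooted subtree, let $f_A$ be the $f_\varphi$-value of the game leaves it contains in copy $A$. By Lemma 3.4, its cost is at least $\sum_Af_A$. If some $e$ has $\prod_{A\ni e}(1-f_A)>1/(4|X|)$, the subtree meets all groups of $e$ with probability at most $\exp(-2n_0)$. There are at most $2^{n_0}$ subtrees. So with high probability, every feasible subtree satisfies
$$\prod_{A\ni e}(1-f_A)\le\frac1{4|X|}\qquad\text{for all }e\in X.$$

For such a subtree, select each $A$ independently with probability $f_A$. The selection is a cover with probability at least $3/4$, and has at most $2\sum_Af_A$ sets with probability at least $1/2$. Hence the subtree costs more than $Tk/2$.

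The gap is $\Omega(T^2)$ and $n\le2^{O(T\log q)}$. We conclude as in Theorem 4.2. ∎

## 5 Future directions

Can Theorem 4.3 be based on $\mathsf{FPT}\ne\mathsf{W[1]}$? Our proof repeats the test in every phase, so it needs a test with very little communication. It would also be interesting to know whether the dependence on $a$ in Theorem 3.5 is exact. That is, does FMSM admit an $O(\log n/\log a)$-approximation in time $n^{O(a)}$?

## A Missing proofs

### A.1 Proofs of Section 2

We use the protocol of Goldwasser, Kalai and Rothblum (2015), applied to a balanced version of $\varphi$, in the following form (see also Thaler, 2022, Chapter 4). Let $\mathbb K$ be a finite field of characteristic two. Let $\tilde x:\mathbb K^{\log N}\to\mathbb K$ be the multilinear polynomial whose values on $\{0,1\}^{\log N}$ are the bits of $x$. There is a game with $\mathrm{polylog}(N)$ rounds and messages of $\mathrm{polylog}(N)$ field elements. A polynomial-time procedure maps its transcript either to rejection or to a claim "$\tilde x(\xi)=\nu$", without reading $x$. If $\varphi(x)=1$, some strategy always produces a true claim. If $\varphi(x)=0$, every strategy produces a true claim with probability at most $\mathrm{poly}(N)/|\mathbb K|$.

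*Proof of Lemma 2.2.* Let $N_1=N^{2/3}$, $N_2=N^{1/3}$ and $|\mathbb K|=2^{16N_2}$. For $i=1,2$, Varshamov's construction gives, in time $2^{O(N_i)}$, a binary $8N_i\times N_i$ generator matrix $G_i$ of a code with distance at least $1/4$. View $x$ as an $N_1\times N_2$ matrix $X$, and let $\mathrm{Enc}(x)=G_1XG_2^{\top}$. This code has distance at least $1/16$. The test proceeds as follows.

1. Play the game above. Its claim has the form $a^\top Xb=\nu$, with vectors $a,b$ computable from $\xi$.
2. Ask for a uniform $\zeta\in\mathbb K$, and put $a'=(\zeta,\zeta^2,\dots,\zeta^{N_1})^\top$. The answer consists of row vectors $g,g'\in\mathbb K^{N_2}$. Call $w\in\mathbb F_2^{N_1}$ *allowed in column $j$* if $a^\top w=(gG_2^\top)_j$ and $a'^\top w=(g'G_2^\top)_j$.
3. Ask for $N^{1/12}$ independent columns. The answer is a vector $w$ for each.
4. Ask for an independent row in each of these columns. The displayed bit is that entry of $G_1w$.

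A leaf accepts if the first game did not reject, $gb=\nu$, and all vectors $w$ are allowed. Transcripts have $O(N^{3/4})$ bits. For (a), answer with $g=a^\top X$, $g'=a'^\top X$, and the columns of $XG_2^\top$.

For (b), choose $W_j$ so that $G_1W_j$ is a codeword nearest to column $j$ of $\theta$. Let $W$ have columns $W_j$. After step 2, let $e_j$ be the least distance from column $j$ of $\theta$ to $G_1w$ for an allowed $w$, or one if none is allowed. We claim that, except with probability $2^{-\Omega(N_2)}$, either the test rejects or the average of the $e_j$ is at least $\delta/16$.

This is clear if $\theta$ has distance at least $\delta/2$ from $G_1W$, so assume otherwise. If $W_j$ is not allowed, then $e_j\ge1/8$. It remains to bound the probability that the set $\Sigma$ of columns with $W_j$ allowed has density at least $1-\delta/2$, with no rejection so far.

Fix a set $\Sigma$ on which some row of $W$ is not the restriction of a codeword of $G_2$. That row violates a parity check supported on $\Sigma$. The vector $g'G_2^\top$ satisfies this check, whereas applying it to $a'^\top W$ gives a nonzero polynomial in $\zeta$ of degree at most $N_1$. A union bound over $\Sigma$ excludes all such sets, except with probability $2^{8N_2}N_1/|\mathbb K|$.

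In the remaining case, $W$ agrees on $\Sigma$ with $XG_2^\top$ for a binary $X$. At most one $X$ achieves agreement on a $1-\delta/2$ fraction of columns, so $X$ is determined by $\theta$. Its encoding is within $\delta$ of $\theta$, and hence $\varphi(x)=0$. The code keeps its distance over $\mathbb K$, so agreement on $\Sigma$ forces $g=a^\top X$. The claim of step 1 is then true, which has probability at most $\mathrm{poly}(N)/|\mathbb K|$. This proves the claim.

Finally, apply Hoeffding's inequality with deviation $\delta/64$ in each of steps 3 and 4. An accepting leaf has error more than $\delta/32$, except with probability $\exp(-\Omega(N^{1/12}))$. ∎

### A.2 Proofs of Section 3.1

*Proof of Lemma 3.1.* Define
$$\delta_i=\frac{\delta}{1000(i+1)^2},\qquad\gamma_i=\exp(-\rho_i\delta_i^2/8).$$
The constants in the $O(\eta)$ terms below do not depend on $r_0$. We choose $\eta$ small relative to $\delta$. We then choose $r_0$ so that $\sum_{i\le L}32^i\gamma_i\le\eta$ for all large $N$.

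Keeping each success independently with probability $\eta$ shows that $\Psi(\eta y)\ge\eta\Psi(y)$. The conclusion is invariant under scaling. After replacing $y$ by $\eta y$, we may therefore assume
$$y_v\le\eta\text{ at all leaves},\qquad\Psi(y)\ge(1-2\eta)Y,\qquad\mu\le\eta s^2Y.$$
Let $Q$ be the distribution on root–leaf paths that selects leaf $v$ with probability $P(v)y_v/Y$. Such a path visits $u$ with probability $P(u)z_u/Y$, and it ends at an accepting leaf. Nodes with $z_u=0$ contribute nothing and are omitted from all sums.

**Two measures of loss.** Extend $y$ to internal nodes by $1-y_u=\mathbb E\prod_{v\in Z_u}(1-y_v)$. Then $y_u<1$ and $y_{\rm root}=\Psi(y)$. Put $\psi_u=-\ln(1-y_u)\ge y_u$ and $W_u=\sum_{v\in Z_u}\psi_v$, and define
$$\Gamma_u=\mathbb E\sum_{v\in Z_u}y_v-y_u,\qquad\Delta_u=\mathbb EW_u-\psi_u.$$
Each kind of move contributes nonnegatively to $\Gamma_u$, by the union bound. Since $\mathbb Ee^{-W_u}=e^{-\psi_u}$, we have
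$$\Delta_u=\mathbb E\,\chi(W_u-\psi_u),\qquad\text{where }\chi(t)=e^{-t}-1+t\ge0.$$

Consider the Markov chain on depths that chooses its moves with the probabilities of Section 3.1. Let $\pi_t$ be the probability that it visits depth $t$. At most four comparisons of each level jump over any given depth, so $\pi_t\ge1-4\sum_ip_i\ge1/2$. By (P1), the expected number of particles landing on $u$ is $\pi_{\mathrm{depth}(u)}P(u)$. Telescoping gives
$$\sum_u\pi_{\mathrm{depth}(u)}P(u)\Gamma_u=Y-y_{\rm root},\qquad\sum_u\pi_{\mathrm{depth}(u)}P(u)\Delta_u=\sum_{\text{leaves }v}P(v)\psi_v-\psi_{\rm root}.$$
At the leaves, $\psi_v\le(1+2\eta)y_v$. Consequently,
$$\sum_uP(u)\Gamma_u\le4\eta Y,\qquad\sum_uP(u)\Delta_u\le8\eta Y,\qquad\sum_{\mathrm{depth}(u)=t}P(u)\psi_u\le2Y.\tag{2}$$
The last bound holds for every $t$, because $\Delta_u\ge0$ and (P1) give $\psi_u\le2z_u$ by induction.

**Weak nodes.** Call $u$ *weak* if $y_u<z_u/2$, and call a path *good* if it contains no weak node. The deficits $d_u=z_u-y_u$ satisfy $d_u=\Gamma_u+\mathbb E\sum_{v\in Z_u}d_v$ and vanish at the leaves. Let $\mathcal D$ be the set of weak nodes with no weak proper ancestor. Stopping particles when they land in $\mathcal D$ gives
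$$2\eta Y\ge d_{\rm root}\ge\sum_{u\in\mathcal D}\tfrac12P(u)\cdot\tfrac12z_u.$$
So a $Q$-random path is good with probability at least $1-8\eta$. For any nonnegative function $g$ of the node $v$ visited at a fixed depth,
$$\mathbb E_Q[\mathbf 1_{\rm good}\,g(v)]\le\frac2Y\sum_vP(v)\,y_v\,g(v).\tag{3}$$

**Unlikely events.** Suppose that a move has probability $p$ at $u$, and that an event $B$ has probability at most $\gamma$ given this move. For $\tau\in(0,1]$, we have $\chi(t)\ge\frac\tau2(t-\tau)$ for all real $t$. Using this on $B$, and $\chi\ge0$ elsewhere, yields
$$\mathbb E[W_u\mathbf 1_B\mid\text{move}]\le\frac{2\Delta_u}{p\tau}+\gamma(\psi_u+\tau).\tag{4}$$

**Step 1: decoding a word.** Let a level-$0$ round begin at $u$. Condition on an agreement move with position $j$, and consider the particles created for the bit $\beta$. Let $m_{j\beta}$ be the expectation of $\sum y_v$ over these particles. Let $\hat m_{j\beta}\le m_{j\beta}$ be the expectation of $1-\prod(1-y_v)$. The two sets of particles are independent, so $\Gamma_u\ge\frac14\mathbb E_j[D_j]$, where
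$$D_j=(m_{j0}-\hat m_{j0})+(m_{j1}-\hat m_{j1})+\hat m_{j0}\hat m_{j1}.$$
Applying $t\le1/s+st^2$ to $t=\min_\beta\hat m_{j\beta}$ gives $\min_\beta m_{j\beta}\le1/s+sD_j$.

Let $\theta_j$ be a bit $\beta$ maximizing $m_{j\beta}$. Along any path, these choices define a word $\theta\in\{0,1\}^M$. Its restriction to an interval is determined by the node where that interval's round begins. All errors below are relative to $\theta$ unless stated otherwise. Summing over the children of $u$,
$$\sum_vP(v\mid u)\,y_v\,\mathrm{error}(v)=\mathbb E_j\min_\beta m_{j\beta}\le1/s+4s\Gamma_u.$$
Let $E_i$ be the average error of the level-$i$ readings on the path, and let $E_{L+1}$ be the error of the test. There are $s$ rounds of level $0$. By (2) and (3),
$$\mathbb E_Q[\mathbf 1_{\rm good}E_0]\le\frac2{sY}\Big(\frac\mu s+16\eta sY\Big)=O(\eta).\tag{5}$$

**Step 2: errors rarely grow.** Consider the comparison of level $i$ beginning at $u$. Let $v$ be a descendant at the depth where it ends, and let $e_1,e_2$ be the errors of the two lists at $v$. Call $v$ *bad* for this comparison if $e_2>e_1+\delta_i$.

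Let $B$ be the event that $\beta_h=\theta_{j_h}$ for at least a $\frac12+\frac{\delta_i}4$ fraction of the indices $h$. The restriction of $\theta$ to $I$ is fixed at $u$, and the $\beta_h$ are uniform. Hoeffding's inequality gives $\Pr[B\mid\text{move}]\le\gamma_i$.

Now fix a bad $v$. Weight each outcome of the move, together with a set $U$, by whether it places a particle on $v$ through $U$. By the proof of (P1), the total weight is $P(v\mid u)$. After normalization, $U$ is uniform, and given $U$ the written coordinates are independent and uniform in their groups.

For $h\notin U$, we have $\beta_h=\theta_{j_h}$ exactly when the first list is correct at the written coordinate. For $h\in U$, this holds exactly when the second list is wrong there. These events are independent over $h$, with average probability
$$\frac{1-e_1}2+\frac{e_2}2>\frac12+\frac{\delta_i}2.$$
Thus $B$ carries at least a $1-\gamma_i\ge1/2$ fraction of the weight. Applying (4) with $\tau_i=\min\{1,8^i/s\}$,
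$$\sum_{v\text{ bad}}P(v\mid u)y_v\le2\,\mathbb E[W_u\mathbf 1_B\mid\text{move}]\le\frac{4\Delta_u}{p_i\tau_i}+2\gamma_i(\psi_u+\tau_i).$$

A path has $n_i=s/4^i$ comparisons of level $i$. Let $\lambda_i$ be the fraction of them that end at bad nodes. Our parameters satisfy
$$n_ip_i\tau_i=\frac1{128},\qquad\frac{\tau_i\mu}{n_iY}\le32^i\eta.$$
By (2) and (3),
$$\mathbb E_Q[\mathbf 1_{\rm good}\lambda_i]\le\frac{1024}Y\sum_{u\text{ begins a level-}i\text{ round}}P(u)\Delta_u+8\gamma_i+4\eta\,32^i\gamma_i.$$
Different levels use disjoint sets of nodes $u$. Hence
$$\mathbb E_Q\Big[\mathbf 1_{\rm good}\sum_{i=0}^L\lambda_i\Big]=O(\eta).\tag{6}$$

**Step 3: rare questions.** If $\theta$ is within $\delta$ of $\mathrm{Enc}(x)$ for a satisfying $x$, attach this $x$ to the node $u$ where the top round begins. Call a question at $u$ *rare* if $\theta$ and $\mathrm{Enc}(x_u)$ differ on more than a $2\delta$ fraction of its positions. By Hoeffding's inequality, rare questions have total probability at most $N^{-5}$.

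For a node $u$ of the test, let $\mathrm{val}(u)$ be the largest probability, over strategies from $u$, of reaching an accepting leaf with error at most $\delta/32$. Call a question at $u$ *rare* if some answer leads to a child with value greater than $N^5\,\mathrm{val}(u)$. By Markov's inequality, these questions also have total probability at most $N^{-5}$.

In both cases, apply (4) to the step move with $\tau=1$:
$$\sum_{v\text{ with a rare question}}P(v\mid u)y_v\le4\Delta_u+N^{-5}(\psi_u+1).$$
Sum over the top round and the test, and use (2), (3) and $\mu\le N^2Y$. The $Q$-probability that the path is good and contains a rare question is $O(\eta)$.

**Conclusion.** Combine this with (5), (6) and Markov's inequality. With $Q$-probability at least $1-O(\eta/\delta)\ge1/2$, the path has no rare question and satisfies $E_0+\sum_i\lambda_i\le\delta/100$. Fix such a path.

The error of a parent reading is the average of the errors of its four parts. Therefore $E_{i+1}\le E_i+\delta_i+\lambda_i$ for $i<L$, and the same holds for $i=L$ by the definition of a bad node. Since $\sum_i\delta_i<\delta/500$, both $E_L$ and $E_{L+1}$ are below $\delta/32$.

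The leaf thus has $\mathrm{val}=1$. No question was rare, so the value at the start of the test is at least $N^{-\mathrm{polylog}(N)}$. By Lemma 2.2(b), $\theta$ is within $\delta$ of a satisfying codeword, and so $x_u$ is defined. The top question was not rare either. Hence the top reading has error at most $E_L+2\delta\le3\delta$ relative to $\mathrm{Enc}(x_u)$, and the path passes through $A_{x_u}$. As this happens with $Q$-probability at least $1/2$, the lemma follows. ∎

### A.3 Proofs of Section 3.2

*Proof of Lemma 3.2.* Write $r=r_L\ge\sqrt s$ and $b=s^{-2}$. For each question, $A_x$ contains the same number $\alpha$ of answers, where
$$\alpha\le(e/3\delta)^{3\delta r}\le e^{r/2000}.$$
Thus $P(A_x)=\alpha$. If a pair lies in $A_x\cap A_{x'}$ with $x\ne x'$, the two codewords differ on at most a $6\delta<1/32$ fraction of its positions. The expected fraction is at least $1/16$. By Hoeffding's inequality,
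$$P(A_x\cap A_{x'})\le\xi:=\alpha e^{-r/512}.$$
Put $\Lambda=2\alpha/b$ and $t=\lceil5\Lambda/b\rceil$. For large $N$, we have $t\xi\le b/2$ and $t\le2^r$.

For $\mathcal B\subseteq\{0,1\}^N$ and $A\subseteq\Omega$, define
$$H_{\mathcal B}(A)=P(A)-\sum_{x\in\mathcal B}\max\{0,\,P(A\cap A_x)-b\},$$
$$R_{\mathcal B}(w)=\min\Big\{1,\ \min_{A:\,P(A)\le\Lambda}\big(H_{\mathcal B}(A)+w(\Omega\setminus A)\big)\Big\}.$$
We obtain $R_\bot$ from $\mathcal B=\{0,1\}^N$, and $R_x$ by removing $x$ from this family. The set function $H_{\mathcal B}$ is submodular, since each subtracted term is a convex function of a nonnegative additive function.

Suppose that $P(A)\le2\Lambda$, and let $U=\{x\in\mathcal B:P(A\cap A_x)>b\}$. Then $|U|<t$. Otherwise, inclusion–exclusion on $t$ members of $U$ would give $P(A)\ge tb-t^2\xi\ge tb/2>2\Lambda$. Inclusion–exclusion on $U$ now gives
$$H_{\mathcal B}(A)\ \ge\ P\Big(A\setminus\bigcup_{x\in U}A_x\Big)+\frac b2|U|\ \ge\ \frac{P(A)}\Lambda.\tag{7}$$
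Thus $R_{\mathcal B}\ge0$. Taking $A=\emptyset$ shows that $R_{\mathcal B}(w)\le w(\Omega)$.

The function $R_{\mathcal B}$ is nondecreasing and concave. To show that it is DR, we verify
$$R_{\mathcal B}(w\vee w')+R_{\mathcal B}(w\wedge w')\le R_{\mathcal B}(w)+R_{\mathcal B}(w').$$
If either term on the right equals one, this follows from monotonicity. Otherwise let $A,A'$ be minimizers for $w,w'$. By submodularity of $H_{\mathcal B}$, the right side is at least
$$\big[H_{\mathcal B}(A\cup A')+(w\vee w')(\Omega\setminus(A\cup A'))\big]+\big[H_{\mathcal B}(A\cap A')+(w\wedge w')(\Omega\setminus(A\cap A'))\big].$$
The second bracket is at least $R_{\mathcal B}(w\wedge w')$. The first is at least $R_{\mathcal B}(w\vee w')$: either $P(A\cup A')\le\Lambda$, or (7) makes the bracket at least one.

For (a), take $A=A_x$. It has weight $\alpha\le\Lambda$ and satisfies $H_{\mathcal B}(A_x)\le b$.

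For (b), let $O\subseteq A_x$ be the set of pairs with error zero, so that $P(O)=1$. For any admissible $A$, we have $x\notin U$. By (7),
$$H_{\mathcal B}(A)+w(\Omega\setminus A)\ge P(A\cap O)-|U|\xi+\tfrac b2|U|+P(O\setminus A)\ge1.$$

For (c), let $A$ attain the inner minimum in $R_\bot(w)$. Removing $x$ from $\mathcal B$ never decreases $H_{\mathcal B}$, and it leaves $H_{\mathcal B}(A)$ unchanged unless $x\in U$. Since $|U|<t\le2^r$, this proves (c). ∎
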